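# Optimal solvency regulation of a self-interested company with debt liability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the regulation of a company that pays debt at rate $\delta$, chooses its business activity in $[\alpha,\beta]\subset(0,\infty)$ and maximizes discounted dividends. Its reserve is a controlled Brownian motion with profit rate $\mu$ per unit of activity, and $\beta\mu>\delta$. A regulator sets ceilings on the bankruptcy probability, seen from the initial date, at any closed set of horizons. We prove that if the ceilings are continuous in the horizon and strictly feasible, then two prohibitions are optimal: a cap on activity, depending on date and reserve, and a dividend barrier, depending on date. The company's unique best response to them has the largest return of all policies that respect the ceilings. The response is the same for all more impatient shareholders. If the ceilings bind and $\max\{\alpha,2\delta/\mu\}<\beta$, no constant or time-dependent dividend barrier attains this optimum alone. We also find the sharp lower bound on the bankruptcy probability that such barriers can induce, and hence the exact capital they need to meet a ceiling at one horizon.

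**MSC (2020):** Primary 91G05, 93E20; Secondary 91A65, 35R35.

**Keywords:** Regular-singular stochastic control; Debt liability; Bankruptcy probability constraints; Risk-based capital standard; Dividend restrictions; Moral hazard.

## 1. Introduction

We consider a financial company that owes a constant stream of debt payments and decides how much risky business to run and when to pay dividends. Its shareholders care only about dividends. A regulator wants bankruptcy to be unlikely. The regulator can forbid risks and payouts, but cannot order the company to take a risk or make a payment. We ask which prohibitions make the company safe at the least cost.

The unregulated problem was solved by Choulli, Taksar and Zhou [6](2003). Paulsen [20](2003) forbade dividends below a fixed level, chosen to make ruin within a given horizon unlikely. See also He, Hou and Liang [11](2008), Bai, Hunting and Paulsen [3](2012), and Avanzi, Wong and Zhu [2](2026). In another line of work the company itself accepts the probability constraint, so that no question of incentives arises. Hipp [12](2003) treated a discrete model. Grandits [9](2015) obtained a continuous moving barrier for a Brownian reserve without business control on a finite interval.

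Our starting point is Liang and Sun [14](2010). In their formulation a constant barrier is imposed, the company responds with its most profitable policy, and the barrier is chosen to make that response safe. This is a regulator's problem over a one-parameter family of rules. Bayraktar, Chevalier, Ly Vath and Wang [5](2026) study such a problem for a bank, over a three-parameter family of investment caps, by Monte Carlo simulation. Filipović, Kremslehner and Muermann [8](2015) analyze regulation and risk shifting in one period. These works do not determine what form the best dynamic rule has, or how much is lost because the company responds selfishly.

We answer both questions in the model of [14], for every strictly feasible term structure of ceilings. A risk-based cap together with a moving barrier loses nothing, even if the shareholders are more impatient than the regulator believes. We also determine exactly how safe dividend barriers alone can make the company. Probabilities are computed from the actual initial reserve, as for the capital standard in [14]. We do not treat tests that are repeated conditionally at each payment date.

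The main step shows that giving extra weight to dividends in a penalized problem lowers risk aversion, in the sense of Pratt [22](1964), at every date and reserve. We prove this by a crossing argument in the tradition of Sturm and of Matano [18](1982). Subtracting two verification identities then identifies the company's best response. Working with the obstacle problem for the marginal value follows De Angelis and Ekström [7](2017) and Guan, Xu and Zhou [10](2023).

Section 2 sets up the model and Section 3 states the main result. Section 4 analyzes each instrument on its own, and Section 5 gives examples. Section 6 lists the lemmas used in Section 7 to prove the main result. The lemmas are proved in the appendix.

## 2. Mathematical Model

Throughout, $\mu,\sigma,c>0$, $\delta\ge0$, $0<\alpha\le\beta$ and $\beta\mu>\delta$. Put
$$m(a)=\mu a-\delta,\qquad s(a)=\tfrac12\sigma^2a^2,\qquad \mathcal L^a=\partial_t+s(a)\partial_{xx}+m(a)\partial_x .$$

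A *policy* $\pi=(a,L)$ is defined on a filtered probability space with a Brownian motion $W$. The filtration may be larger than that of $W$, so lotteries are allowed. The activity $a_t\in[\alpha,\beta]$ is progressively measurable. The cumulative dividend $L$ is adapted, nondecreasing and right-continuous, with $L_{0-}=0$. For an initial reserve $x>0$,
$$R_t=Y_t-L_t,\qquad Y_t=x+\int_0^tm(a_u)\,du+\int_0^t\sigma a_u\,dW_u .$$
We require $\Delta L_t\le R_{t-}$ and stop $R$ and $L$ at the bankruptcy time $\tau=\inf\{t:R_t\le0\}$. Policies that agree until $\tau$, up to null sets, are identified. For a discount function $k$ let
$$J_k(\pi)=\mathbf E\int_{[0,\tau]}k(t)\,dL_t,\qquad k_0(t)=e^{-ct},\qquad J=J_{k_0}.$$
Write $p_\pi(t)=\mathbf P(\tau\le t)$ and $p_\pi(\infty)=\mathbf P(\tau<\infty)$.

A *requirement* consists of a nonempty closed set $\mathcal T\subset[0,\infty]$ and a continuous function $\varepsilon:\mathcal T\to[0,1]$. It demands
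$$p_\pi(t)\le\varepsilon(t)\qquad(t\in\mathcal T).\tag{2.1}$$
It is *strictly feasible* if $\sup_{\mathcal T}(p_\pi-\varepsilon)<0$ for some policy. A single horizon, a list of annual targets and a whole curve of default probabilities are all examples.

A *standard* consists of a Borel cap $K:[0,\infty)\times(0,\infty)\to[\alpha,\beta]$ and a right-continuous barrier $B:[0,\infty)\to[0,\infty]$ that is finite at arbitrarily large times. It permits the policies in
$$\Pi_{K,B}=\Big\{\pi:\ a_t\le K(t,R_t)\text{ for a.e. }t<\tau,\quad \int \mathbf 1_{\{R_t<B(t)\}}\,dL_t=0\Big\}.$$
A *best response* is a maximizer of $J$ on this set. If $K\equiv\beta$, we call the standard a *pure dividend rule* and write $\Pi_B$. The rules of [14] are pure dividend rules with constant $B$.

The regulator's problem is to maximize $J(\pi)$ over all standards and all best responses $\pi$ that satisfy (2.1). No regulation of any kind can achieve more than
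$$V(x)=\sup\{J(\pi):\pi\text{ is any policy satisfying (2.1)}\}.$$

We shall use the functions
$$F(p,q)=\max_{a\in[\alpha,\beta]}\{m(a)p+s(a)q\},\qquad H(\rho)=F(1,-\rho),$$
$$\Gamma(a,\rho)=H(\rho)-m(a)+s(a)\rho\ \ge0 .$$
The maximizer $A(\rho)$ in $H$ is unique. It equals $\beta$ for $\rho\le\mu/(\sigma^2\beta)$ and $\max\{\alpha,\mu/(\sigma^2\rho)\}$ otherwise. Thus $A$ is Lipschitz and nonincreasing, $\Gamma(a,\rho)=0$ only for $a=A(\rho)$, and
$$\partial_\rho\Gamma(a,\rho)=s(a)-s(A(\rho)).\tag{2.2}$$
Set
$$\theta=\max_a\frac{m(a)}{s(a)}>0,\qquad \hat a=\min\{\beta,\max\{\alpha,2\delta/\mu\}\}.$$
Then $H(\theta)=0$ and $A(\theta)=\hat a$.

In this notation the unregulated solution of [6] is as follows. Solve
$$s(A(\rho_0))\rho_0'=-c-\rho_0H(\rho_0),\qquad\rho_0(0)=\theta,\tag{2.3}$$
until $\rho_0$ reaches zero at a point $b_0>0$, and put $\rho_0=0$ afterwards. The optimal return $f$ is given by $f(0)=0$ and $f'(x)=\exp\int_x^\infty\rho_0$. It satisfies $F(f',f'')=cf-c(x-b_0)^+$. The optimal policy $\pi_0$ uses the feedback $a_0=A(\rho_0)$ and the barrier $b_0$.

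Finally, with $L^c$ the continuous part of $L$, we write
$$\int\varphi\circ dL=\int\varphi(t,R_t)\,dL^c_t+\sum_t\int_{R_t}^{R_{t-}}\varphi(t,z)\,dz .$$

## 3. Main Result

**Theorem 3.1.** *Let $x>0$ and let the requirement (2.1) be strictly feasible. There is a standard $(K^*,B^*)$, with both functions continuous, $K^*(t,\cdot)\le a_0$ and $b_0\le B^*<\infty$, that has the following properties.*

*(i) The equations*
$$a_t=K^*(t,R_t),\qquad L_t=\sup_{u\le t}\,(Y_u-B^*(u))^+\tag{3.1}$$
*have a unique strong solution up to bankruptcy. The resulting policy $\pi^*$ satisfies (2.1), and it is the only such policy with return $V(x)$.*

*(ii) The policy $\pi^*$ is the unique best response to $(K^*,B^*)$, so this standard solves the regulator's problem. More generally, $\pi^*$ is the unique maximizer of $J_k$ on $\Pi_{K^*,B^*}$ for every positive left-continuous $k$ such that $e^{ct}k(t)$ is nonincreasing.*

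*(iii) If $\pi_0$ violates (2.1) and $\hat a<\beta$, then every best response to a pure dividend rule either violates (2.1) or has return strictly less than $V(x)$.*

The standard is $K^*=A(-U_{xx}/U_x)$ and $B^*=b$. Here $U$ and $b$ are the penalized return and free boundary of Section 6, for a penalty that minimizes the convex function (7.3).

**Economic interpretation.**

(1) The cap is a risk-based capital standard: it says how much business a given reserve may support at a given date. Rules that use the company's history, or that dictate its actions, cannot do better.

(2) Compliance alone need not give safety. If $\alpha\mu\le\delta$, the constant activity $\alpha$ respects every cap and leads to certain bankruptcy. Part (ii) shows that the company prefers to use all the activity it is allowed.

(3) The regulator need not know how impatient the shareholders are. All discount rates of at least $c$, constant or not, produce the same behavior.

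(4) Part (iii) covers the case $2\delta/\mu<\alpha<\beta$ on which [14] concentrates. There a binding requirement is never met at least cost by dividend barriers alone.

## 4. Risk Analysis

This section shows what each instrument can do without the other. With constant activity $a$ and no dividends, the probability of bankruptcy by time $t$ is
$$\Psi_a(t,x)=\Phi\Big(\frac{-x-m(a)t}{\sigma a\sqrt t}\Big)+e^{-m(a)x/s(a)}\,\Phi\Big(\frac{-x+m(a)t}{\sigma a\sqrt t}\Big),$$
where $\Phi$ is the standard normal distribution function.

Suppose that $a_t\ge\underline a>0$ before bankruptcy. Since $m\le\theta s$, a time change gives $R_t\le x+\frac\theta2\langle Y\rangle_t+\tilde W_{\langle Y\rangle_t}$ for $t\le\tau$, where $\tilde W$ is a Brownian motion. Also $\langle Y\rangle_t\ge\sigma^2\underline a^2t$. Hence
$$p_\pi(t)\ge\Psi_{\hat a}(\underline a^2t/\hat a^2,\,x).\tag{4.1}$$
This use of the ratio $m/s$ goes back to Pestien and Sudderth [21](1985).

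**Theorem 4.1.** *(i) Every best response to a pure dividend rule satisfies $a_t\ge\hat a$ for a.e. $t<\tau$, almost surely. Consequently*
$$p_\pi(t)\ge\Psi_{\hat a}(t,x)\qquad\text{for all }t>0 .$$

*(ii) The bound is sharp. Let $B_S=\infty$ on $[0,S)$ and $B_S=0$ afterwards. Best responses $\pi_S$ to this rule exist, and $p_{\pi_S}(t)\to\Psi_{\hat a}(t,x)$ as $S\to\infty$, for every $t>0$.*

*(iii) Fix $T>0$ and $\varepsilon\in(0,1)$. Let $x_{\rm div}$ be the infimum of the reserves for which some pure dividend rule has a best response with $p_\pi(T)\le\varepsilon$. Define $x_{\rm std}$ in the same way using all standards. Then*
$$\Psi_{\hat a}(T,x_{\rm div})=\varepsilon,\qquad \lim_{\varepsilon\downarrow0}\frac{x_{\rm div}}{x_{\rm std}}=\frac{\hat a}{\alpha}.$$

The proof rests on the inequality $v_{xx}+\theta v_x\ge0$ for the company's value $v$. Guan, Xu and Zhou [10] proved such an inequality for unrestricted dividends on a finite horizon. Under a general barrier $v$ need be neither smooth nor concave, so we construct it in the manner of Nisio [19](1976).

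*Proof.* **Step 1.** Let $\mathcal C$ be the set of continuous functions $\varphi\ge0$ on $[0,\infty)$, of at most linear growth and with $\varphi(0)=0$, that are convex in the variable $y=1-e^{-\theta x}$. They satisfy
$$\varphi''+\theta\varphi'\ge0,\qquad\varphi'\ge\theta\varphi/(e^{\theta x}-1)\tag{4.2}$$
in the sense of distributions. The set $\mathcal C$ is closed under suprema with a common linear bound. We show that two operations preserve it.

The first is the semigroup $P^a_h$ of the reserve with constant activity $a$, no dividends and absorption at zero. By approximation from below, we may take $\varphi$ smooth, zero near $0$ and affine in $y$ near $y=1$. Put $u(h,x)=P_h^a\varphi(x)$. The bounded function $u_{xx}+\theta u_x$ solves the same equation as $u$ and is nonnegative at $h=0$. At $x=0$ we have $s(a)u_{xx}+m(a)u_x=0$, so this function equals $(\theta-m(a)/s(a))u_x\ge0$ there. The maximum principle gives $P^a_h\varphi\in\mathcal C$. Hence $Q_h=\sup_aP_h^a$ preserves $\mathcal C$.

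The second is an optimal permitted payment at time $t$:
$$M_t\varphi(x)=\varphi(x)\vee\sup_{B(t)\le z\le x}\{\varphi(z)+e^{-ct}(x-z)\}.$$
A maximizer $z<x$ satisfies $\varphi'(z+)\le e^{-ct}$. For any $z\ge B(t)$ with this property, the function that equals $\varphi$ on $[0,z]$ and continues with slope $e^{-ct}$ belongs to $\mathcal C$. Since $M_t\varphi$ is the supremum of these functions and $\varphi$, it belongs to $\mathcal C$.

**Step 2.** Define
$$v(t,\cdot)=\sup_{t=t_0<\dots<t_n}M_{t_0}Q_{t_1-t_0}M_{t_1}\cdots Q_{t_n-t_{n-1}}M_{t_n}0 .$$
Each term is the return of a permitted policy with piecewise constant activity. Thus $v\le e^{-ct}f$ and $v(0,x)\le\sup_{\Pi_B}J$. Adding dates increases the terms, so monotone convergence applies, and we obtain
$$v(t,\cdot)\in\mathcal C,\qquad v_x\ge e^{-ct}\ \text{ for }x>B(t),\qquad v(t,\cdot)\ge P_h^av(t+h,\cdot).\tag{4.3}$$
The function $v$ is jointly measurable. Indeed, with $t_j=2^{-j}\lfloor2^jt\rfloor$, it is the limit of $P^a_{t-t_j}v(t,\cdot)$, which is continuous in $x$ and monotone in $t$ on each dyadic interval. By (4.3), $\mathcal L^av\le0$ in distributions for every $a$.

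Fix $r>0$ and a smooth probability density $j_\eta$ with compact support in $(0,\eta)^2$. Put
$$v^\eta(t,x)=\iint v(t+h,x+r+z)\,j_\eta(h,z)\,dh\,dz .$$
Then $\mathcal L^av^\eta\le0$ for every $a$. Moreover,
$$\mathcal L^av^\eta=v^\eta_t+s(a)(v^\eta_{xx}+\theta v^\eta_x)-\Gamma(a,\theta)v^\eta_x .$$
For $a<\hat a$, comparison with $a=\hat a$ and (4.2) give $\mathcal L^av^\eta\le-\Gamma(a,\theta)v^\eta_x$. Since $v^\eta\ge0$, Itô's formula yields, for $\pi\in\Pi_B$,
$$\mathbf E\int v_x^\eta\circ dL+\mathbf E\int_0^\tau\mathbf 1_{\{a_t<\hat a\}}\Gamma(a_t,\theta)\,v_x^\eta(t,R_t)\,dt\le v^\eta(0,x).$$

Right-continuity of $B$ gives $\liminf_{\eta\to0} v_x^\eta(t,z)\ge e^{-ct}$ whenever $z\ge B(t)$. The last inequality of (4.3) and monotonicity in $x$ give $\limsup_{\eta\to0} v^\eta(0,x)\le v(0,x+2r)$. Choose $S$ with $B(S)<\infty$. For $t<S$ and $x>0$, the function $v$ dominates the positive continuous function $\underline v(t,\cdot)=P^\beta_{S-t}M_S0$. Let $\eta\to0$ and then $r\to0$. Fatou's lemma and (4.2) give
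$$J(\pi)+\mathbf E\int_0^{\tau\wedge S}\mathbf 1_{\{a_t<\hat a\}}\Gamma(a_t,\theta)\frac{\theta\,\underline v(t,R_t)}{e^{\theta R_t}-1}\,dt\le\sup_{\Pi_B}J .$$
For a best response the integral vanishes. Since $S$ can be arbitrarily large, (i) follows from (4.1).

**Step 3.** A best response to $B_S$ maximizes $\mathbf Ef(R_{S-})$ and then follows $\pi_0$. This is a uniformly nondegenerate finite-horizon control problem. Its value is continuous and solves the Bellman equation classically in the interior [16]. A Borel maximizing feedback has a weak solution [13, §2.6]. So best responses exist.

Consider using $\hat a$ until the reserve reaches a high level, and $\beta$ afterwards. Letting the level tend to infinity shows that, under $\pi_S$,
$$\liminf_{S\to\infty}S^{-1}\mathbf Ef(R_{S-})\ge m(\beta)(1-e^{-\theta x}).$$
On the other hand, $\mathbf Ef(R_{S-})\le C+x+m(\beta)\big(u+S\,\mathbf P(\tau>u)\big)$ for $u<S$. Hence $\limsup_Sp_{\pi_S}(u)\le e^{-\theta x}$ for each $u$. For $t\le u<S$, Itô's formula for $e^{-\theta R}$ gives
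$$\theta\,\mathbf E\int_0^{t\wedge\tau}e^{-\theta R_h}\Gamma(a_h,\theta)\,dh\le p_{\pi_S}(u)-e^{-\theta x}+\mathbf E[e^{-\theta R_u};\tau>u].$$
Average over $u\in[t,t+n]$. By Lemma 6.1(a) and the Cauchy–Schwarz inequality, the last term contributes at most $C/\sqrt n$. So the left side tends to zero as $S\to\infty$.

Setting $a=\hat a$ after bankruptcy, we conclude that $a\to\hat a$ in measure on $[0,t]$. Thus $Y$ converges in law to the process with constant activity $\hat a$. The minimum of that process over $[0,t]$ has no atoms, and (ii) follows.

**Step 4.** Parts (i) and (ii) identify $x_{\rm div}$. By Theorem 3.1, whose proof does not use this section, a suitable standard exists whenever $\Psi_\alpha(T,x)<\varepsilon$. By (4.1), none exists when $\Psi_{\hat a}(\alpha^2T/\hat a^2,x)>\varepsilon$. Now $\log\Psi_a(t,x)\sim-x^2/(2\sigma^2a^2t)$ as $x\to\infty$. Therefore
$$x_{\rm div}\sim\sigma\hat a\sqrt{2T\log(1/\varepsilon)},\qquad x_{\rm std}\sim\sigma\alpha\sqrt{2T\log(1/\varepsilon)}.\qquad\square$$

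A cap alone fails for a different reason: the shareholders can withdraw the capital.

**Theorem 4.2.** *For each $T>0$ there is $\varepsilon_0>0$, independent of $x$ and $K$, such that every best response to a standard $(K,0)$ has $p_\pi(T)\ge\varepsilon_0$.*

*Proof.* Immediate liquidation is permitted. Integration by parts therefore gives
$$x\le J(\pi)=x+\mathbf E\int_0^\tau e^{-ct}(m(a_t)-cR_t)\,dt ,$$
so $\mathbf E\int_0^\tau e^{-ct}R_t\,dt\le m(\beta)/c^2$. Put $z=4m(\beta)e^{cT/2}/(c^2T)$. With probability at least $1/2$, the reserve enters $[0,z]$ by time $T/2$. Applying (4.1) from that moment gives the claim with $\varepsilon_0=\frac12\Psi_{\hat a}\big(\alpha^2T/(2\hat a^2),z\big)$. $\square$

**Economic interpretation.** Debt puts a floor under the risk that shareholders will choose, and no schedule of barriers or temporary bans lowers it. When $\hat a>\alpha$, a stringent solvency target then needs about $\hat a/\alpha$ times as much capital as it would with a cap.

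## 5. Numerical examples

**Example 5.1.** Take $\mu=2$, $\sigma^2=50$, $\alpha=0.5$ and $\beta=8$, as in [14], with $T=1$ and $\varepsilon=0.005$. For $\delta=0.2$ we have $\hat a=\alpha$ and $x_{\rm std}=x_{\rm div}\approx9.2$. For $\delta=4$ we have $\hat a=4$ and $x_{\rm div}\approx76$. In that case $\Psi_\alpha(1,13)\approx0.004$, so a reserve of $13$ suffices when a cap is available.

**Example 5.2.** One family of optimal standards is explicit. Continue $f$ to negative arguments by $F(f',f'')=cf$. It remains increasing and concave, and we extend $a_0=A(-f''/f')$ accordingly. For $z>0$, Itô's formula shows that $e^{-ct}f(x-z)$ is the penalized return of Section 6 for $G(t)=-f(-z)e^{-ct}$. Penalties of this kind were studied by Liang and Young [15](2012).

By Theorem 7.1, the best response to
$$K(t,x)=a_0(x-z),\qquad B(t)=b_0+z$$
maximizes $J$ among all policies whose value of $\mathbf Ee^{-c\tau}$ is no larger than its own. Thus the whole activity schedule is shifted by the same capital buffer as the barrier. The rules of [14] shift only the barrier.

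## 6. Properties of $U(t,x)$ and the Bankruptcy Probability

The lemmas of this section are proved in the appendix.

**Lemma 6.1.** *There is a constant $C$, depending only on the model, such that every policy has the following properties.*

*(a) $\mathbf E\int_0^\tau e^{-2\theta R_t}dt\le C\min\{x,1\}$, and $\mathbf P(\tau>h)\le C(1+1/h)x$ for $h>0$.*

*(b) $R_t\to\infty$ almost surely on $\{\tau=\infty\}$.*

*(c) If $\pi\in\Pi_B$ and $\inf B>0$, then $\mathbf P(\tau=t)=0$ for every finite $t$.*

Call $k=k_0\ell$ *regular* if $\ell$ is smooth, positive and nonincreasing on $\mathbb R$, and $\ell'$ has compact support. Let $\nu$ be a finite measure on $[0,\infty]$, and put $G(t)=\nu([t,\infty])$ for $t\in\mathbb R$. Then
$$\int p_\pi\,d\nu=\mathbf E[G(\tau);\tau<\infty].$$
For regular $k$, define the penalized return from reserve $x$ at time $t$ by
$$U(t,x)=U^{k,\nu}(t,x)=\sup_\pi\mathbf E_{t,x}\Big[\int_{[t,\tau]}k\,dL-G(\tau)\mathbf 1_{\{\tau<\infty\}}\Big].$$

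**Lemma 6.2.** *(a) $U\in C^{1,2}(\mathbb R\times(0,\infty))$, and $U(t,0+)=-G(t)$ at continuity points of $G$. The function $w=U_x$ is nonincreasing in $x$, and $w_t,w_{xx}$ are locally bounded. There is a continuous function $b$ with $\inf b>0$ such that $w>k$ for $x<b(t)$, $w=k$ for $x\ge b(t)$, and*
$$U_t+F(U_x,U_{xx})=k'(t)(x-b(t))^+.\tag{6.1}$$
*If $k=k_0$, then $b\ge b_0$.*

*(b) Put $\rho=-w_x/w$ and $K=A(\rho)$. With $w$ and $\rho$ evaluated along the reserve, let*
$$D(\pi)=\mathbf E\int_0^\tau\big[w\,\Gamma(a_t,\rho)+|k'(t)|(R_t-b(t))^+\big]dt+\mathbf E\int(w-k)\circ dL .$$
*Then*
$$J_k(\pi)-\int p_\pi\,d\nu\le U(0,x)-D(\pi),\tag{6.2}$$
*with equality if $\pi\in\Pi_B$ and $\inf B>0$. Equations (3.1) for the pair $(K,b)$ have a unique strong solution $\pi^{k,\nu}$, and this is the only policy with $D=0$. The same statements hold from any initial time.*

The next lemma is the key to the company's incentives.

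**Lemma 6.3.** *Let $\tilde k\ge k_0$ be regular. Then $U_x^{\tilde k,\nu}/U_x^{k_0,\nu}$ is nondecreasing in $x$. Equivalently, $U^{\tilde k,\nu}(t,\cdot)$ is a convex function of $U^{k_0,\nu}(t,\cdot)$ for each $t$.*

**Lemma 6.4.** *Let $k=k_0\ell$, where $\ell\ge0$ is smooth and nonincreasing and $\ell'$ has compact support. Let $\eta_n\ge0$ tend to zero and let $\nu_n\to\nu$ in total variation. Put $\pi_n=\pi^{k_0+\eta_nk,\nu_n}$ and $\pi=\pi^{k_0,\nu}$. Then, from any initial point, $J_k(\pi_n)\to J_k(\pi)$ and $p_{\pi_n}(t)\to p_\pi(t)$ for every finite $t$.*

We also use the support theorem [4, Theorem I.8.5]. It says that an Itô process with bounded coefficients and volatility bounded away from zero has positive probability of staying uniformly close, on a bounded interval, to any continuous path with the same starting point. Hence, under $\pi^{k,\nu}$, each open subset of $\{t>0,\ 0<x<b(t)\}$ is visited with positive probability. Likewise, dividends are paid in each time interval with positive probability.

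## 7. Proof of Main Result

We first show that every penalized optimum is enforced by its own cap and barrier. Fix $\nu$, let $U,w,\rho,K,b,D$ belong to $(k_0,\nu)$, and write $\pi^\nu=\pi^{k_0,\nu}$. Let $Z_k(t,x)=\mathbf E_{t,x}\int k\,dL$ under this feedback.

**Theorem 7.1.** *For every $k$ as in Theorem 3.1(ii), $\pi^\nu$ is the unique maximizer of $J_k$ on $\Pi_{K,b}$. Moreover $K(t,\cdot)\le a_0$, and $Z_{k_0}(t,\cdot)$ is a convex function of $U(t,\cdot)$.*

*Proof.* First let $k$ be as in Lemma 6.4. For $\eta>0$ put $\tilde k=k_0+\eta k$, and mark the objects belonging to $(\tilde k,\nu)$ with a tilde. Using the optimal policy of each problem in the other gives
$$Z_k(t,x)\le\frac{\tilde U(t,x)-U(t,x)}\eta\le\mathbf E^{\tilde\pi}_{t,x}\int k\,dL\longrightarrow Z_k(t,x)\qquad(\eta\downarrow0),\tag{7.1}$$
where the limit is Lemma 6.4.

By Lemma 6.3, $\tilde w/w$ is nondecreasing in $x$, so $\tilde\rho\le\rho$. The ratio equals $\tilde k/k_0$ for large $x$. Hence $\tilde w/\tilde k\le w/k_0$, and so $\tilde b\le b$. At continuity points of $G$, monotonicity of the ratio and (7.1) also give
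$$\frac{\tilde w}{w}(t,x)\ge\frac{\int_0^x\tilde w(t,z)\,dz}{\int_0^xw(t,z)\,dz}=\frac{\tilde U+G}{U+G}\ge1+\frac{\eta Z_k}{U+G}.$$

Let $\pi\in\Pi_{K,b}$. Then (6.2) is an equality for both problems, and both dividend terms in $D$ and $\tilde D$ vanish. On subtraction the penalty cancels:
$$\eta J_k(\pi)+\tilde D(\pi)-D(\pi)=\tilde U(0,x)-U(0,x).$$
The cap gives $a_t\le A(\rho)\le A(r)$ for all $r\in[\tilde\rho,\rho]$. By (2.2), $\Gamma(a_t,\tilde\rho)\ge\Gamma(a_t,\rho)$. Also $|\tilde k'|\ge|k_0'|+\eta ck$. Insert these bounds, divide by $\eta$ and let $\eta\downarrow0$. We obtain
$$J_k(\pi)+\mathbf E\int_0^\tau\Big[\frac{Z_k\,w}{U+G}\,\Gamma(a_t,\rho)+ck(t)(R_t-b(t))^+\Big]dt\le J_k(\pi^\nu).\tag{7.2}$$

Now let $k=k_0\ell$ be as in Theorem 3.1(ii), and extend $\ell$ by $\ell(0)$ to negative times. Convolve $\ell\mathbf 1_{(-\infty,n]}$ with a smooth probability density supported in $(0,1/n)$. The resulting functions are of the kind just treated, and they converge boundedly and pointwise to $\ell$. Dominated convergence and Fatou's lemma extend (7.2) to $k$.

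Since $k>0$, we have $Z_k>0$. A maximizer must therefore have $a_t=K(t,R_t)$ for a.e. $t<\tau$ and, by right-continuity, $R_t\le b(t)$ for all $t$. It pays only when $R_t\ge b(t)$. These conditions characterize the reflection in (3.1), so the maximizer is $\pi^\nu$.

Finally take $k=k_0$. Then $(\tilde U-U)/\eta$ is a convex function of $U$ for every $\eta>0$. It tends to $Z_{k_0}$ as $\eta\downarrow0$, and to $k_0f$ as $\eta\to\infty$. Both limits are thus convex functions of $U$. The second gives $\rho_0\le\rho$, and hence $K\le a_0$. $\square$

**Proof of Theorem 3.1.** On finite measures on $\mathcal T$ define
$$\Xi(\nu)=U^{k_0,\nu}(0,x)+\int\varepsilon\,d\nu=\sup_\pi\Big\{J(\pi)+\int(\varepsilon-p_\pi)\,d\nu\Big\}.\tag{7.3}$$
Each $p_\pi$ is upper semicontinuous on $[0,\infty]$, so $\Xi$ is weakly lower semicontinuous. Strict feasibility bounds $\Xi(\nu)$ below by a positive multiple of $\nu(\mathcal T)$. Since $\mathcal T$ is compact, there is a minimizer $\nu$. Put $(K^*,B^*)=(K,b)$ and $\pi^*=\pi^\nu$.

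For any other $\nu'$, using $\pi^{\nu'}$ in the supremum for $\Xi(\nu)$ gives
$$\int(p_{\pi^{\nu'}}-\varepsilon)\,d(\nu'-\nu)\le\Xi(\nu)-\Xi(\nu')\le0 .$$
Let $\nu'$ be $\nu$ plus an atom of mass $\eta$ at $t\in\mathcal T$. Then $p_{\pi^{\nu'}}(u)\le\varepsilon(t)$ for all finite $u\le t$. Letting $\eta\downarrow0$ and using Lemma 6.4 shows that $\pi^*$ satisfies (2.1).

Next let $\nu'=(1-\eta)\nu$. Then $\int(p_{\pi^{\nu'}}-\varepsilon)\,d\nu\ge0$. By Lemma 6.4,
$$(1-\eta)\int p_{\pi^{\nu'}}\,d\nu=J(\pi^{\nu'})-U^{k_0,\nu'}(0,x)\longrightarrow\int p_{\pi^*}\,d\nu .$$
Together with (2.1), this gives
$$\int(\varepsilon-p_{\pi^*})\,d\nu=0.\tag{7.4}$$
For every policy satisfying (2.1), inequality (6.2) now yields $J(\pi)\le\Xi(\nu)-D(\pi)=J(\pi^*)-D(\pi)$. This proves (i), and Theorem 7.1 proves (ii).

For (iii), by the uniqueness in (i), it suffices to show that $\pi^*$ is not a best response to any pure dividend rule. Suppose it is a best response to $B$. It pays in every time interval with positive probability, and $B$ is right-continuous, so $B\le b$. Thus $\pi^*$ maximizes $J$ on $\Pi_b$.

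We have $\nu\ne0$, because $\pi_0$ violates (2.1). Strict feasibility and (7.4) exclude an atom at $0$. So $G>0$ at small positive times. The continuous function $K(t,\cdot)$ is below $\beta$ near zero, since $a_0(0)=\hat a<\beta$, and it equals $\beta$ at $b(t)$. Hence the region $O=\{t>0,\ 0<x<b(t)\}$ contains an open rectangle $I\times I'$ on which $\alpha<K<\beta$ and $G>0$.

Put $Z=Z_{k_0}$. The feedback $K$ is locally Hölder continuous. By the Markov property and interior Schauder theory, $Z\in C^{1,2}(O)$ and $\mathcal L^KZ=\mathcal L^KU=0$ in $O$. Therefore both $Z_x$ and $w$ are weak solutions of
$$u_t+(s(K)u_x+m(K)u)_x=0\quad\text{in }O.\tag{7.5}$$
If $\mathcal L^aZ>0$ at some point of $O$, then using $a$ during one visit to a small neighborhood would increase $J$ within $\Pi_b$. So $K$ maximizes $\mathcal L^aZ$ as well as $\mathcal L^aU$. On $I\times I'$ the two first-order conditions are
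$$\mu Z_x+\sigma^2KZ_{xx}=0,\qquad\mu w+\sigma^2Kw_x=0 .$$
They give $Z_x=r(t)w$ there, and (7.5) makes $r$ constant.

By Theorem 7.1, $Z_x-rw$ is nonnegative to the right of the rectangle and nonpositive to its left. The strong maximum principle for (7.5), a consequence of Harnack's inequality [1], gives $Z_x=rw$ for all $t\in I$ and $0<x<b(t)$. Since $\mathcal L^K(Z-rU)=0$, the function $Z-rU$ is constant on this strip. By continuity in $x$, it has the same value on the barrier.

Both $Z(t,R_t)+\int_0^tk_0\,dL$ and $U(t,R_t)+\int_0^tk_0\,dL$ are local martingales before bankruptcy. Thus $(1-r)\int k_0\,dL$ is a local martingale on $I$. Dividends are paid there with positive probability, so $r=1$. Letting $x\downarrow0$ at a continuity point $t\in I$ of $G$ identifies the constant:
$$\mathbf E_{t,x}[G(\tau);\tau<\infty]=Z(t,x)-U(t,x)=G(t)>0\qquad(0<x<b(t)).$$
Hence $\tau<\infty$ and $G(\tau)=G(t)$ almost surely. Since $\tau$ is unbounded, $G$ is constant on $[t,\infty)$.

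Choose a late time $S$. On the event $\{\tau>S,\ R_S\le1\}$, which has positive probability, stop all dividends and use $\hat a$ from then on. This loses at most $e^{-cS}f'(0)R_S$ in dividends and saves $G(t)(1-e^{-\theta R_S})$ in penalty. For large $S$ the saving is strictly larger, which contradicts the optimality of $\pi^\nu$ from $(t,x)$. $\square$

## 8. Appendix

**Proof of Lemma 6.1.** Let $\varphi(x)=1-e^{-2\theta x}$. Since $m\le\theta s$, we have $\mathcal L^a\varphi\le-2\theta^2s(\alpha)e^{-2\theta x}$. So $\varphi(R)$ is a bounded supermartingale, the first bound in (a) holds, and
$$\mathbf P(\sup R\ge z)\le\varphi(x)/\varphi(z).\tag{8.1}$$
On $\{\tau>h,\ \sup R<1\}$ the integral in (a) is at least $he^{-2\theta}$. This gives the second bound. The process $e^{-2\theta R}$ converges almost surely and is integrable on $[0,\tau)$, which proves (b).

For (c), note that $\tau>0$ and that no dividends are paid at or just before $\tau$. So $\{\tau=t\}$ is contained in the union of the events
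$$E_j=\{Y_t<Y_{t-2^{-n}}\text{ for all }n\ge j\}.$$
Given $\mathcal F_{t-h}$, the variable $(Y_t-Y_{t-h})/\sqrt h$ has mean $O(\sqrt h)$, second moment bounded below and fourth moment bounded above. For small $h$ it is therefore positive with conditional probability at least a fixed constant. Thus $\mathbf P(E_j\mid\mathcal F_{t-2^{-n}})$ stays bounded away from $1$. Lévy's zero-one law gives $\mathbf P(E_j)=0$. $\square$

We next prepare a comparison principle. The function $F$ is positively homogeneous, and
$$F(p,q)-F(p',q')=\tilde m(p-p')+\tilde s(q-q')\tag{8.2}$$
for some $\tilde m\in[m(\alpha),m(\beta)]$ and $\tilde s\in[s(\alpha),s(\beta)]$.

Let $\Sigma=[t_0,S]\times[0,N]$. We call $\{x=0\}$ its *left side*, and $\{t=S\}\cup\{x=N\}$ its *far sides*. A function $u\in C(\Sigma)\cap H^1(\Sigma)$ *has data* $(\xi,g)$ if, for a.e. $t$,
$$\int_0^N\big(-u_t\varphi+F(u,u_x)\varphi'\big)dx=\int_0^N\xi\varphi\,dx+g(t)\varphi(0)$$
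for all $\varphi\in H^1(0,N)$ with $\varphi(N)=0$. This is the weak form of $-u_t-F(u,u_x)_x=\xi$ with $F(u,u_x)=-g$ at $x=0$. Multiplying $u$ by a positive number multiplies its data by that number. A constant $r>0$ has data $(0,-r\,m(\beta))$.

**Lemma 8.1.** *Let $u_i$ have data $(\xi_i,g_i)$ for $i=1,2$. Let $\Omega$ be a connected component of $\{u_1>u_2\}$ in $\Sigma$ on which $\xi_1\le\xi_2$ a.e. Then $\Omega$ meets the far sides, or it contains a point $(t,0)$ with $g_1(t)>g_2(t)$.*

*Proof.* Suppose not. The function $z=(u_1-u_2)\mathbf 1_\Omega$ belongs to $C\cap H^1$ and vanishes on the far sides. Test the difference of the two equations with $z$. By (8.2), with $L^2(0,N)$ norms,
$$-\tfrac12\tfrac{d}{dt}\|z\|^2+s(\alpha)\|z_x\|^2\le C\|z\|\,\|z_x\| .$$
Gronwall's inequality, backward from $S$, gives $z=0$, a contradiction. $\square$

Such components are relatively open, hence path connected. We use the planar *crossing principle*: if $P_1,P_2,P_3,P_4$ lie in this cyclic order on $\partial\Sigma$, then every path in $\Sigma$ from $P_1$ to $P_3$ meets every path from $P_2$ to $P_4$.

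**Proof of Lemma 6.2.** We construct a solution of (6.1) and then identify it with $U$. Until Step 6, assume that $G$ is smooth and vanishes for large $t$. Choose $S$ such that $G=0$ and $\ell'=0$ on $[S,\infty)$. Put $\gamma=-k'/k\ge c$.

**Step 1. Existence.** Fix $N>b_0$. Choose Borel functions $\chi_n(x,v)\in[0,1]$ that are continuous and nonincreasing in $v$, equal to $1$ for $v\le1$ and equal to $0$ for $v\ge1+1/n$. Require also $\chi_n(x,f'(x))=0$ for $x<b_0$. Solve, backward from $v(S,\cdot)=f'$,
$$-v_t-F(v,v_x)_x+\gamma v=\gamma\chi_n(x,v),\qquad F(v,v_x)|_{x=0}=G'/k,\qquad v|_{x=N}=1 .$$
After multiplying $v-1$ by an exponential in time, (8.2) shows that the spatial operator is bounded, hemicontinuous, monotone and coercive on $\{\varphi\in H^1:\varphi(N)=0\}$. Evolution equations with these properties have a unique weak solution [17, Ch. 2, Theorem 1.2]. Setting $v=f'$ for $t\ge S$ extends it as a solution. Testing with $(1-v)^+$ gives $v\ge1$.

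Subtract the equations for $v(t-h,\cdot)$ and $v(t,\cdot)$, and test with the difference, which vanishes for large $t$. The functions $\gamma$ and $G'/k$ are Lipschitz, and $\chi_n$ is bounded and monotone. The trace inequality and Gronwall's inequality therefore bound $v_t$ in $L^\infty_tL^2_x\cap L^2_tH^1_x$ on bounded time intervals, uniformly in $n$. The equation then bounds $F(v,v_x)$ in $L^\infty_tH^1_x$. By (8.2), $v$ is bounded in $L^\infty_tH^2_x$.

Along a subsequence, $v$ and $v_x$ converge uniformly on bounded time intervals. The weak limit of $\chi_n$ vanishes where the limit $v$ exceeds $1$. It equals $1$ a.e. on $\{v=1\}$, because $v_t=v_x=v_{xx}=0$ a.e. there. Hence
$$-v_t-F(v,v_x)_x=-\gamma v\mathbf 1_{\{v>1\}},\qquad v\ge1.\tag{8.3}$$
The function $w=kv$ has data $(|k'|\mathbf 1_{\{w=k\}},-G')$.

**Step 2. Monotonicity and bounds.** Suppose $w(t_0,x)<r<w(t_0,y)$ with $x<y$. Then $r>k(t)$ for $t\ge t_0$. By Lemma 8.1, the component of $\{r>w\}$ containing $(t_0,x)$ meets the far sides. The component of $\{w>r\}$ containing $(t_0,y)$ avoids $\{w=k\}$, so it meets the left side or $\{t=S\}$. In the latter case it contains $(S,0)$, since $f'$ is nonincreasing. This contradicts the crossing principle. So $w$ is nonincreasing in $x$, and we put $b(t)=\inf\{x:v(t,x)=1\}$.

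Let $\bar f$ and $\bar b_0$ be the unregulated return and barrier for the rate $\bar c=\sup\gamma$. By (2.3), $\bar f'\le f'$. The function $k\bar f'$ has boundary datum $0$, and its interior datum is $(\gamma-\bar c)k\bar f'\le0$ where $\bar f'>1$. Lemma 8.1 shows that $\{k\bar f'>w\}$ is empty. Thus $b\ge\bar b_0>0$, and $\bar b_0=b_0$ if $k=k_0$.

Integrating the equation for $w$ gives $-\frac d{dt}\int_0^N(w-k)\,dx\le m(\beta)k-G'$. At time $S$ the integral is at most $k(S)f(b_0)=k(S)m(\beta)/c$. By monotonicity in $x$,
$$0\le v(t,x)-1\le\Lambda(t)/x,\qquad\Lambda(t)=m(\beta)/c+G(t)/k(t).\tag{8.4}$$

Put $\kappa=c/(1+2s(\beta)+2\max|m|)$ and $z=1+\kappa\big((x-x_1)^2+t-t_1\big)$. Consider a rectangle $[t_1,t_2]\times[x_1-r,x_1+r]$ in the domain, with $r\le1$. On it, $-z_t-F(z,z_x)_x+\gamma z\ge0$. Testing with $(v-z)^+$ as in Lemma 8.1 shows that
$$v\le z\ \text{ on }\{t=t_2\}\cup\{|x-x_1|=r\}\quad\Longrightarrow\quad v(t_1,x_1)=1.\tag{8.5}$$
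Take $N>2+\sup\Lambda/\kappa$. With $r=t_2-t_1=1$, (8.4) and (8.5) give
$$b(t)\le1+\kappa^{-1}\sup_{[t,t+1]}\Lambda.\tag{8.6}$$
So $v=1$ near $x=N$, and we extend $v$ by $1$ to the half-line.

**Step 3. Interior estimates.** We use the following local estimate [1]. Suppose $u\ge0$ satisfies $-u_t-(\tilde su_x+\tilde mu)_x\le C_0$ weakly in a rectangle, with measurable coefficients bounded as in (8.2). Then, on each smaller rectangle, $\sup u$ and $\|u_x\|_{L^2}$ are at most $C(\|u\|_{L^2}+C_0)$, where the last norm is over the larger rectangle.

Applied to $v$, this and (8.4) bound $v_x$ locally in $L^2$. Since $v\mathbf 1_{\{v>1\}}$ is nondecreasing in $v$, the estimate also applies to $|v(t,x+h)-v(t,x)|/h$. This bounds $v_x$ in $L^\infty$ and $v_{xx}$ in $L^2$, and then $v_t$ in $L^2$ by (8.3). Finally, it applies to $|v(t+h,x)-v(t,x)|/h$, since $\gamma$ is Lipschitz. This bounds $v_t$, and then $v_{xx}$, in $L^\infty$. In particular, $v_x$ is locally Hölder continuous.

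On compact subsets of $\mathbb R\times(0,\infty)$, these bounds depend only on the model, the mass of $\nu$, and bounds for $\ell,1/\ell,\ell',\ell''$.

**Step 4. The free boundary.** The function $b$ is lower semicontinuous, since $\{v>1\}$ is open. Apply (8.5) with $x_1=b(t_2)+r$ and $r=C\sqrt{t_2-t_1}$. The bound on $v_t$ gives, locally,
$$b(t_1)\le b(t_2)+C\sqrt{t_2-t_1}\qquad(t_1<t_2).$$
Hence $b$ is left-continuous and has right limits $b(t+)\ge b(t)$.

Suppose $b(t_0)<x_1<x_2<b(t_0+)$. For $t$ slightly above $t_0$, the derivative $w_x$ is uniformly small on $x\ge x_1$. So the maximizer in $F$ is $\beta$ there, and $\mathcal L^\beta w=0$ on $x_1<x<b(t)$. The function $-w_x\ge0$ solves the same backward equation and vanishes at $t=t_0$. By the strong maximum principle, it vanishes on $(x_1,x_2)$ for these $t$. Solutions of this equation are analytic in $x$, so $w(t,\cdot)$ is constant on $(x_1,b(t))$. This contradicts $w(t,x_1)>k(t)=w(t,b(t))$. Thus $b$ is continuous.

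This argument uses only (8.3), monotonicity and the interior bounds, so it also applies to locally uniform limits of our solutions. If $v_n\to v$ locally uniformly with common bounds, then $b_n\to b$ locally uniformly. The lower estimate is immediate. For the upper one, $v=1$ near each point with $x>b(t)$, and (8.5) gives $v_n=1$ on a smaller neighborhood for large $n$.

**Step 5. Verification.** For the rest of this proof let $U$ denote the constructed function
$$U(t,x)=-G(t)+\int_0^xw(t,z)\,dz .$$
Integrating the equation for $w$ gives (6.1), so $U\in C^{1,2}$. Moreover,
$$\mathcal L^aU=-w\,\Gamma(a,\rho)-|k'|(x-b)^+ .$$
Let $\zeta_n=n\wedge\inf\{t:R_t\notin(1/n,n)\}$, and let $D_n$ be $D$ with its integrals stopped at $\zeta_n$. Itô's formula gives
$$\mathbf E\,U(\zeta_n,R_{\zeta_n})+\mathbf E\int_{[0,\zeta_n]}k\,dL=U(0,x)-D_n(\pi).\tag{8.7}$$
Here $U(t,0)=-G(t)$, and $U=kf$ for $t\ge S$. The variables $U(\zeta_n,R_{\zeta_n})$ are dominated by the integrable variable $C+C\sup_te^{-ct}|Y_t|$. Letting $n\to\infty$ gives (6.2), with equality for all policies.

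For $r>0$, the feedback $K(t,x\vee r)$ is Lipschitz in $x$, locally uniformly in $t$. The reflection map in (3.1) is Lipschitz in the supremum norm. Picard iteration therefore gives a unique strong solution until the reserve reaches $r$, and we let $r\downarrow0$.

The equality $D(\pi)=0$ means that $a_t=K(t,R_t)$ a.e., that $R_t\le b(t)$, and that dividends are paid only when $R_t\ge b(t)$. This is exactly (3.1). The argument works from every initial time, so $U$ is the penalized return.

Two bounds follow. Paying nothing and using $\hat a$ gives bankruptcy probability $e^{-\theta x}$. For any policy, the dividends are worth at most $k(t)f(x)$, and Lemma 6.1(a) applies. Thus, for $h>0$,
$$-G(t)e^{-\theta x}\le U(t,x)\le k(t)f(x)-G(t+h)\big(1-C(1+1/h)x\big)^+.\tag{8.8}$$

**Step 6. General penalties.** Convolve $G\mathbf 1_{(-\infty,n]}$ with a smooth probability density supported in $(0,1/n)$. The resulting $G_n$ converge pointwise to $G$, because $G$ is left-continuous. By Steps 2–4 and (8.8), along a subsequence $U_n$, $w_n$, $\partial_xw_n$ and $b_n$ converge locally uniformly. The limit $U$ satisfies (6.1), (8.8) and the interior bounds.

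By (8.8), $U(t,x)\to-G(t_0)$ as $(t,x)\to(t_0,0)$ whenever $G$ is continuous at $t_0$. Identity (8.7) remains valid, with $U(t,0)=U(t,0+)$. On $\{\tau=\infty\}$, Lemma 6.1(b) and (8.8) give $U(\zeta_n,R_{\zeta_n})\to0$. On $\{\tau<\infty\}$, the lower limit is at least $-G(\tau)$, by left-continuity of $G$. This proves (6.2).

If $\pi\in\Pi_B$ with $\inf B>0$, then $\tau$ almost surely avoids the jumps of $G$, by Lemma 6.1(c). So equality holds in (6.2). This applies in particular to the solution of (3.1). The rest of Step 5 is unchanged and identifies $U$ with the penalized return. $\square$

**Proof of Lemma 6.3.** By Step 6 we may assume that $G$ is smooth and eventually zero. Write $w=U_x^{k_0,\nu}$, $\tilde w=U_x^{\tilde k,\nu}$ and $\ell=\tilde k/k_0\ge1$. Choose common values of $S$ and $N$. Both functions have boundary datum $g=-G'\ge0$, and $\tilde w/w=\ell(t)$ on the far sides.

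On $\{w>\tilde w\}$ we have $w>k_0$, so the interior datum of $w$ vanishes there. Lemma 8.1 shows that this set is empty. Hence $\tilde w\ge w$.

Suppose that, for some $x<y$,
$$\frac{\tilde w}{w}(t_0,x)>r>\frac{\tilde w}{w}(t_0,y).$$
Then $r>1$. Let $\Omega_1$ be the component of $\{\tilde w>rw\}$ containing $(t_0,x)$. Let $\Omega_2$ be the component of $\{rw>\tilde w\}$ containing $(t_0,y)$.

Suppose $\Omega_1$ contains a point where $\tilde w=\tilde k$. To the right of that point $\tilde w$ is constant and $w$ is nonincreasing, so $\Omega_1$ reaches $\{x=N\}$. If there is no such point, Lemma 8.1 applies, and $\Omega_1$ meets the far sides because $g\le rg$. In either case $\Omega_1$ contains a point of the far sides at a time $t_1$ with $\ell(t_1)>r$. Since $\ell$ is nonincreasing, we can follow the far sides within $\Omega_1$ back to $(t_0,N)$.

In the same way, if $\Omega_2$ contains a point where $w=k_0$, it reaches $\{x=N\}$. Otherwise Lemma 8.1 shows that it meets the left side or the far sides.

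Thus $\Omega_1$ joins $(t_0,x)$ to $(t_0,N)$, while the disjoint set $\Omega_2$ joins the intermediate point $(t_0,y)$ to one of the other three sides. This contradicts the crossing principle. $\square$

**Proof of Lemma 6.4.** By their definition, the penalized returns converge locally uniformly. The bounds of Steps 2 and 3 are uniform in $n$. So the feedbacks $K_n$ converge to $K$ locally uniformly, with common local Lipschitz constants in $x$. By Step 4, $b_n\to b$ locally uniformly, and the barriers have a common positive lower bound.

Drive all the processes by the same Brownian motion, and fix a small $r>0$. With the feedbacks $K_n(t,x\vee r)$, the reflected processes and their dividends converge in probability, uniformly on bounded intervals, by Gronwall's inequality. So the original processes converge until the limiting reserve first reaches $2r$.

From a reserve of at most $3r$, Lemma 6.1(a) bounds the probability of surviving a further time $h$ by $C(1+1/h)r$. By (8.1), the probability of any further dividend is $O(r)$. Letting $r\downarrow0$ gives $\tau_n\wedge t\to\tau\wedge t$ and $L^n_t\to L_t$ in probability, for each $t$.

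Lemma 6.1(c) now gives $p_{\pi_n}(t)\to p_\pi(t)$. Finally, $J_k(\pi_n)=\int|k'(t)|\,\mathbf EL_t^n\,dt$ and $\mathbf E(L^n_t)^2\le C(1+t^2)$. Hence $J_k(\pi_n)\to J_k(\pi)$. $\square$

## References

[1] D. G. Aronson, J. Serrin, Local behavior of solutions of quasilinear parabolic equations. *Arch. Rational Mech. Anal.* 25 (1967).

[2] B. Avanzi, B. Wong, J. Zhu, Balancing shareholder value and financial stability under a reduced-form liquidation model. arXiv:2606.28706 (2026).

[3] L. Bai, M. Hunting, J. Paulsen, Optimal dividend policies for a class of growth-restricted diffusion processes under transaction costs and solvency constraints. *Finance Stoch.* 16 (2012).

[4] R. F. Bass, *Diffusions and Elliptic Operators*. Springer, 1998.

[5] E. Bayraktar, E. Chevalier, V. Ly Vath, Y. Wang, Tractable bank capital structure: optimal control under Basel III constraints. arXiv:2603.14557 (2026).

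[6] T. Choulli, M. Taksar, X. Y. Zhou, A diffusion model for optimal dividend distribution for a company with constraints on risk control. *SIAM J. Control Optim.* 41 (2003).

[7] T. De Angelis, E. Ekström, The dividend problem with a finite horizon. *Ann. Appl. Probab.* 27 (2017).

[8] D. Filipović, R. Kremslehner, A. Muermann, Optimal investment and premium policies under risk shifting and solvency regulation. *J. Risk Insur.* 82 (2015).

[9] P. Grandits, An optimal consumption problem in finite time with a constraint on the ruin probability. *Finance Stoch.* 19 (2015).

[10] C. Guan, Z. Q. Xu, R. Zhou, Dynamic optimal reinsurance and dividend payout in a finite time horizon. *Math. Oper. Res.* 48 (2023); arXiv:2008.00391.

[11] L. He, P. Hou, Z. Liang, Optimal control of the insurance company with proportional reinsurance policy under solvency constraints. *Insurance Math. Econom.* 43 (2008).

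[12] C. Hipp, Optimal dividend payment under a ruin constraint: discrete time and state space. *Blätter DGVFM* 26 (2003).

[13] N. V. Krylov, *Controlled Diffusion Processes*. Springer, 1980.

[14] Zongxia Liang, B. Sun, Optimal control of a big financial company with debt liability under bankrupt probability constraints. arXiv:1007.5376 (2010).

[15] Zhibin Liang, V. R. Young, Dividends and reinsurance under a penalty for ruin. *Insurance Math. Econom.* 50 (2012).

[16] G. M. Lieberman, *Second Order Parabolic Differential Equations*. World Scientific, 1996.

[17] J.-L. Lions, *Quelques méthodes de résolution des problèmes aux limites non linéaires*. Dunod, 1969.

[18] H. Matano, Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* 29 (1982).

[19] M. Nisio, On a non-linear semi-group attached to stochastic optimal control. *Publ. Res. Inst. Math. Sci.* 12 (1976).

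[20] J. Paulsen, Optimal dividend payouts for diffusions with solvency constraints. *Finance Stoch.* 7 (2003).

[21] V. C. Pestien, W. D. Sudderth, Continuous-time red and black: how to control a diffusion to a goal. *Math. Oper. Res.* 10 (1985).

[22] J. W. Pratt, Risk aversion in the small and in the large. *Econometrica* 32 (1964).
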